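# Worst-Case Multi-Robot Path Planning in Empty Space: Polynomial Inapproximability, and a Logarithmic Additive Makespan Bound for Discs below Close Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal path planning for $n$ congruent discs or balls in obstacle-free 2D and 3D domains, where robots may start and end arbitrarily close to each other. For dense instances, the SEAR algorithm is constant-factor optimal in expectation over random labels. We show that this has no worst-case counterpart unless P = NP. For an absolute constant $c>0$, both makespan and total distance are NP-hard to approximate within a factor $n^c$, for labeled and for unlabeled robots. The hard instances use nearly touching robots and displacements far below one diameter, so the makespan result concerns purely multiplicative guarantees. For total distance, polynomial hardness persists with an additive error of $n^{1-\varepsilon}$.

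We also treat planar instances that lie in a square of polynomial side and whose density, at a fixed scale, stays a fixed amount below that of the hexagonal packing. For these we compute in polynomial time a plan with makespan $O(D+\log n)$, where $D$ is the largest start-to-goal distance. The logarithmic term is necessary in general.

## I. Introduction

In continuous multi-robot path planning (CMPP), congruent discs or balls must travel from an initial configuration to a goal configuration without colliding. Without obstacles a plan always exists, and the question is how good a plan can be found in polynomial time. Han, Rodriguez and Yu [1] gave an algorithm, SEAR, for dense instances with no minimum clearance. It is constant-factor optimal for makespan and total distance, in expectation over a random labeling. Random labels force most robots to cross much of the swarm, which hides the cost of pulling the robots apart.

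This paper asks what survives in the worst case, and makes two contributions. First, neither guarantee of [1] can hold for all inputs unless P = NP: even a factor $n^c$ is out of reach. The reduction uses no obstacles, no walls and only one robot size. Second, for planar inputs whose local density is bounded away from close packing, the robots can be pulled apart in logarithmic time. This gives a worst-case constant-factor makespan guarantee up to an additive $O(\log n)$.

**Related work.** The closest work is that of Demaine, Fekete, Keldenich, Meijer and Scheffer [2]. They achieve makespan $O(D)$ on obstacle-free grids and for well-separated discs, and prove that exact optimization on grids is NP-hard. For arbitrary discs they achieve $O(D+\sqrt n)$, and show that densely packed discs may need $\Omega(n^{1/4})$ times $D$. Chinta, Han and Yu [3] obtain constant-factor time optimality when centers are more than $8/3$ radii apart. Guarantees for path length among obstacles also rely on separation or on free space near the endpoints [4], [5], [6].

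With walls or obstacles, feasibility is strongly NP-hard for discs of different sizes [7] and PSPACE-hard for unit discs [8]. Optimal makespan is then NP-hard already for two squares [9]. In the empty plane, minimizing the number of moves is NP-hard [10]. We know of no earlier superconstant inapproximability result for the makespan or total distance of congruent discs in empty space.

We use several known ideas. Linearized contact inequalities are standard in the rigidity theory of packings [11], [12]. Forcing integrality by maximizing a convex quadratic is classical [13], and switching clauses on halfway through a reconfiguration follows [14]. Counting free area to bound makespan from below appears in [2], whose grid router we also use.

**Organization.** Section II states the problem and Section III the results. Section IV proves the hardness theorem. Section V gives the algorithm and its matching lower bound. Section VI concludes.

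## II. Problem Formulation

There are $n$ balls of diameter $1$ in $\mathbb R^k$, $k\in\{2,3\}$. A configuration is *collision-free* if all centers are at least $1$ apart. A *plan* is a collision-free motion in which each robot has speed at most $1$.

**Problem 1 (CMPP).** Given collision-free $X^I,X^G$ with rational coordinates, find a plan from $X^I$ to $X^G$.

The *makespan* of a plan is its duration, and its *total distance* is the sum of its path lengths. In the *unlabeled* variant any robot may take any goal. We write $D=\max_i\|x_i^I-x_i^G\|$, a lower bound on the labeled makespan.

The setting of [1] further requires distances strictly above $1$ and bounding boxes of volume $\Theta(n)$. Our hardness theorem also covers that setting.

A planar configuration is *$(\ell,\delta)$-loose* if every square $[i\ell,(i+1)\ell)\times[j\ell,(j+1)\ell)$, $i,j\in\mathbb Z$, contains at most $(2/\sqrt3-\delta)\ell^2$ centers. Here $2/\sqrt3$ is the number of centers per unit area in the hexagonal packing. Robots in a loose configuration may touch.

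## III. Main Results

### A. Lower Bounds on Approximability

**Theorem III.1.** *There is an absolute constant $c>0$ such that, for $k=2$ and for $k=3$, it is NP-hard to approximate the optimal makespan of CMPP within a factor $n^c$. The same holds for the optimal total distance. Both statements also hold for unlabeled robots, and under the additional requirements of [1].*

**Corollary III.1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, unless P = NP, no polynomial-time algorithm for CMPP guarantees total distance at most $n^{c_\varepsilon}\,\mathrm{OPT}+n^{1-\varepsilon}$.*

The reduction is built around a long row of robots, the *spine*, which is slightly too long for its span and must buckle. A frame of other robots lets it buckle only under certain pistons. A *machine*, also made of robots, imposes linear inequalities on the piston heights.

Buckling shortens the spine in proportion to the sum of the squared heights, which is largest when the heights encode truth assignments. If the given formula is unsatisfiable, the machine must pass through states in which this sum is noticeably smaller. With one machine, a long stretch of the spine must then be pushed outward, which costs distance. With many machines, only a small fraction can be in such states at once, which costs time.

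*Remark.* The exponent $c$ is very small. The hard instances have $D\ll1$, so Theorem III.1 does not exclude a makespan guarantee of the form $O(\mathrm{OPT}+1)$.

### B. Upper Bounds with an Additive Term

**Theorem III.2.** *Fix a positive integer $\ell$ and $\delta\in(0,1)$. If $X^I,X^G$ are planar, $(\ell,\delta)$-loose, and contained in a common axis-parallel square of side $W\ge2$, then a plan with makespan $O(D+\log W)$ can be computed in time polynomial in $n$ and $W$.*

*Conversely, for some fixed $\ell,\delta$ there are such instances with $D=1$ and $W=O(\sqrt n)$ whose optimal makespan is $\Omega(\log n)$.*

For $W=n^{O(1)}$ the makespan is thus $O(\mathrm{OPT}+\log n)$. The algorithm opens one corridor of constant width and uses it to repack the adjacent robots more tightly. The space saved opens further corridors, so their number doubles in constant time.

## IV. The Reduction in Detail

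Let $\Phi$ be a 3-CNF formula with $m$ variables and at most $m$ clauses. By adding unused variables we may assume that $m$ is large. We work in the plane until Section IV-F.

### A. Encoding the Formula

Put $M=m(m+1)$. Let $\Lambda\in[m^2,2m^2)$ and $\Lambda'\in[m^{14},2m^{14})$ be powers of two. The unknowns are $z,w,z^*,w^*$, and $t_{bi},\bar t_{bi}$ for $1\le b\le m$ and $0\le i\le m$.

Within *block* $b$, the pair with index $i\ge1$ represents the two literals of variable $i$. Let $S_{bj}$ be the sum of the unknowns representing the three literals of clause $j$. The constraints are
$$
t_{bi},\bar t_{bi}\ge0,\quad t_{bi}+\bar t_{bi}=z,\quad S_{bj}\ge|w-t_{b0}|,\quad w^*=\Lambda w,\quad z^*=\Lambda'z. \tag{1}
$$
Define $Q=\sum_{b,i}(t_{bi}^2+\bar t_{bi}^2)$. Let $\sigma^I$ and $\sigma^G$ be the solutions with $w=0$ and $w=1$, respectively, in which $z=1$, $t_{b0}=w$, and $t_{bi}=0$ for $i\ge1$. Both have $Q=M$.

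**Lemma IV.1.**

*(a) If $\Phi$ is satisfiable, then $\sigma^I$ and $\sigma^G$ are joined by a polygonal path of solutions with $\ell_\infty$-length $O(m^2)$, on which $Q\ge M-1/2$.*

*(b) Suppose $\Phi$ is unsatisfiable, and (1) and $z=1$ hold up to errors $O(m^{-3})$. Then $Q\le M+o(1)$. If also $w\in[1/5,4/5]$, then $Q\le M-m/30$.*

*Proof.* (a) Keep $z=1$ and change one pair at a time. First set every block to a satisfying assignment. Then move $w$ to $1$, and move each $t_{b0}$ to $1$. Finally reset the other pairs. At most one pair is ever fractional, and it contributes at least $1/2$ to $Q$.

(b) We have $Q=M+o(1)-2\sum t_{bi}\bar t_{bi}$, and each product is at least $-O(m^{-3})$. This gives the first claim.

Now let $w\in[1/5,4/5]$, and suppose that every pair in some block has a member below $1/25$. Rounding gives an assignment, which violates some clause $j$. Then $S_{bj}<3/25$, whereas $|w-t_{b0}|\ge4/25-o(1)$, a contradiction. So each of the $m$ blocks has a pair with $2t_{bi}\bar t_{bi}\ge1/25-o(1)$. ∎

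We next put (1) in a normal form. Introduce partial sums, repeated doublings, and an unknown $o$ constrained to be $0$. This gives $N=O(m^2)$ unknowns and constraints of the forms
$$
\xi+\zeta\le\chi,\qquad \xi+\zeta\ge\chi,\qquad \xi=0.
$$
Replace each unknown by a low, a middle and a high copy. Require the copies of $o$ to vanish, and require $\xi^{\rm lo}+o^{\rm hi}=\xi^{\rm mid}=o^{\rm lo}+\xi^{\rm hi}$. Every inequality can now be written with $\xi$ low, $\chi$ middle and $\zeta$ high.

Let $q=O(m^2)$ be the resulting number of constraints. Lemma IV.1(a) still holds, and errors in these constraints grow by a factor $m^{O(1)}$ when translated back to (1). Give the three copies of the $i$-th unknown the *offsets* $\rho=12i$, $12(N+i)+4$ and $12(2N+i)$.

### B. The Layout

Set
$$
s=400N,\qquad r_0=2(20M+q+4)s=O(m^4),\qquad P=m^{15},
$$
$$
L=2sm^{40},\qquad \mu=L^{-c_0},\qquad K=\mu^{-2}.
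$$
The notation $O^*(\cdot)$ hides a fixed power of $L$ that does not depend on $c_0$. We choose the constant $c_0$ to be a multiple of $4$ so large that every term $O^*(\mu^{1/4})$ below is $o(m^{-3})$.

Choose a rational $H>0$ with $L^3\mu^2\le H^2-3/4\le2L^3\mu^2$, and let
$$
e=(1,0),\qquad f=(\tfrac12,H),\qquad g=f-e.
$$
The *site* $(x,y)\in\mathbb Z^2$ is the point $xe+yf$. The sites form a slightly stretched hexagonal lattice. Its lines are the rows ($y$ fixed), the $f$-lines ($x$ fixed) and the $g$-lines ($x+y$ fixed). A *track* is a run of consecutive sites on a line, and a *rod* is a whole line. We place one robot at each site that lies on at least one of the tracks below.

The *frame* consists of these rods:

- the rows $|y|<s$, which form the *slab* and whose middle row $y=0$ is the *spine*;
- the *base rows* $y=-2s,-3s,-4s$;
- $F_j=\{x=js\}$ and $G_j=\{x+y=js\}$ for all $j\in\mathbb Z$, except $G_{-10}$.

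The *machine* has the following parts.

- **Axis.** This is the track $y=2r_0$, $|x|\le r_0$. Its midpoint $p_0=(0,2r_0)$ is the *hub*.
- **Rings.** Each unknown $\xi$ of the normal form has a hexagon of six tracks, with vertices $p_0\pm re$, $p_0\pm rf$, $p_0\pm rg$, where $r=r_0-\rho_\xi$. Its bottom side lies in row $y_\xi=r_0+\rho_\xi$, at $0\le x\le r$. Each vertex lies on the axis or on one of the two frame rods through the hub.
- **Constraints.** Constraint number $i$ uses $x_i=(20M+2+i)s+s/2$.
  - For $\xi+\zeta\le\chi$, the *sum node* is $(x_i,y_\chi)$. Add an $f$-track from row $y_\xi$ up to this node, and a $g$-track from this node up to row $y_\zeta$. The two far ends are *taps*.
  - For $\xi+\zeta\ge\chi$, do the same with $f$ and $g$ exchanged.
  - For $\xi=0$, add both oblique rods through the *pin* $(x_i,y_\xi)$.
- **Pistons.** Match the middle copies $\xi$ of the $2M$ unknowns $t_{bi},\bar t_{bi}$ with the numbers $J=10,20,\dots,20M$. For each, remove $F_J$ and $G_{J+1}$ from the list of rods, and add an $f$-track from $(Js,s)$ up to a tap at $(Js,y_\xi)$.
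- **Tap rods.** Through every tap, add a rod in the oblique direction not used by the track ending there.

We call the result the *single layout*. The *periodic layout* consists of all translates of its tracks by the sites in $L\mathbb Z^2$, except that a frame rod is left out whenever one of its translates is. In both layouts we finally keep only the sites in the Cartesian square $[-KL,KL]^2$. Hence $n=m^{O(1)}$.

Call the sites in $4\mathbb Z^2$ *coarse*. Outside the slab, tracks cross only at coarse sites. Before the final cut, they also end only at coarse sites.

**Lemma IV.2.** *A site outside the slab that lies on three tracks is a ring vertex, tap, sum node or pin, or else lies only on rods and the axis.*

*Proof.* Parallel tracks do not overlap, so one of the three is horizontal. Base rows meet only rods. The axis meets only rods and ring vertices. The top side of a ring has $x\le0$ and $x+y\ge2r_0$, so apart from its own ring it meets only frame rods. Two frame rods cross only in rows divisible by $s$.

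The bottom sides lie in the band $r_0<y<r_0+s/10$. In this band, the tracks of constraint $i$ have $x$ within $s/10$ of $x_i$. Frame rods, pistons and their tap rods have $x$ within $s/10$ of a multiple of $s$, and the only crossings among them are the piston taps.

The four lines of an inequality cross at its two taps, at its sum node, and at a fourth point. That point has offset $\rho_\xi+\rho_\zeta-\rho_\chi\equiv8\pmod{12}$, so it lies on no ring. ∎

Write the position of the robot of site $p$ as $p+u_p$. Let $A,B,C$ be the inner products of $u_p$ with $e,f,g$, and let $v$ be its vertical coordinate. Then
$$
B-C=A,\qquad B+C=2Hv.
$$
A *contact* is a pair of occupied sites $p,p+a$ with $a\in\{e,f,g\}$. We write $\Delta$ for differences across a contact, and call $\Delta u\cdot a$ its *opening*. Its two robots avoid collision exactly when
$$
2\,\Delta u\cdot a\ge1-\|a\|^2-\|\Delta u\|^2. \tag{2}
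$$
The *gain* of a piece of a row is $\frac12\sum(\Delta v)^2$, summed over its contacts. Put
$$
\beta=\frac{s\mu^2}{2H^2}\ge\mu^2,\qquad \gamma=\beta(M-1).
$$

### C. From Solutions to Plans

Let $\sigma$ be a solution with entries $O(m^{14})$ and $Q\ge M-1$. Put $\alpha_\xi=\mu\sigma_\xi$. We construct a configuration $X(\sigma)$ with $u=\tilde u+he$, where $\tilde u$ has no negative openings and $h$ is a small horizontal correction. In the periodic layout, $\tilde u$ is periodic.

**The field $\tilde u$ in the slab.** All displacements here are vertical, and are zero except in two cases.

1. Under piston $J$, with unknown $\xi$, raise the following sites by $\alpha_\xi/H$: the spine sites $(Js+t,0)$ with $t$ odd and $0<t<s$, and all slab sites with $y\ge1$, $x<(J+1)s$ and $x+y>Js$.
2. Put $\tau=sM\mu$. Raise the slab sites with $x<-10s\le x+y$ by $\tau$. Lower their images under the point reflection in $(-10s,0)$ by $\tau$.

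The raised sets are closed under $f$- and $g$-steps within the slab, and the lowered set is closed under the reverse steps. So no opening in the slab is negative. None of these sites lies on an oblique rod.

**The field $\tilde u$ outside the slab.** At coarse sites we prescribe the component ($A$, $B$ or $C$) along each track.

- On rods and on the axis it is $0$.
- On the ring of $\xi$ it is $\alpha_\xi$, measured counterclockwise. In particular, $A=\alpha_\xi$ on the bottom side.
- A tap on this ring then has $B=\alpha_\xi$ if an $f$-track ends there, and $C=-\alpha_\xi$ if a $g$-track does. Pistons and the lower tracks of inequalities keep their tap value throughout.
- The upper track of an inequality keeps the value that $B-C=A$ gives at the sum node, except at its own tap.

The jump at that last tap is $\alpha_\chi-\alpha_\xi-\alpha_\zeta$ for a constraint "$\le$", and its negative for "$\ge$". It is nonnegative because $\sigma$ is a solution.

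By Lemma IV.2, the prescriptions are consistent wherever three tracks meet. They determine $\tilde u$ at all crossings. At a coarse site on only one track, take $\tilde u$ parallel to the track, with three exceptions that respect the prescribed components:

- The foot $(Js,s)$ of a piston is raised vertically by $\alpha_\xi/H$.
- The site $(-11s,s)$ gets $B=0$ and $C=H\tau$. The site $(-9s,-s)$ gets the opposite displacement.
- The site with $x=4$ on each base row is raised vertically by $\tau$.

Every other site outside the slab copies a fixed nearest coarse site on its track.

Openings along tracks are now nonnegative. Any other contact outside the slab joins two neighbors of the same coarse site, so its opening is $0$. The only outside sites adjacent to displaced slab sites are those in the first two exceptions, and their contacts with the slab have opening $0$.

**The correction $h$.** Consider a row that is a rod, and its piece $|x|\le L/2$. The gain of this piece is $\beta Q\ge\gamma$ for the spine, and at least $\tau^2\ge\gamma$ for every other such row. On this piece set $\Delta h=-(\Delta v)^2/2$. Add the surplus, namely the gain minus $\gamma$, to the increment from $x=r_0$ to $r_0+1$. The increments then sum to $-\gamma$.

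In the single layout, all other increments are $0$, and $h(0,y)=0$.

In the periodic layout, repeat these increments periodically. In rows that are not rods, use a single increment $-\gamma$ per period, from $x=L/2+1$ to $L/2+2$, where there is no contact. Set $h(0,y)=-\gamma y/(2L)$.

With $p_1=x+y/2$ denoting the Cartesian abscissa, we obtain
$$
h=O(L^2\mu^2)\ \text{ (single)},\qquad h=-\gamma p_1/L+O(L^2\mu^2)\ \text{ (periodic)}. \tag{3}
$$

Define $X^I=X(\sigma^I)$ and $X^G=X(\sigma^G)$. Their coordinates are rational and computable in polynomial time.

**Lemma IV.3.** *$X(\sigma)$ is collision-free. If $\Phi$ is satisfiable, the periodic instance has a plan of makespan $O(m^2\mu)$, and the single instance has a plan of total distance $O(m^{10}\mu)$.*

*Proof.* Horizontal contacts have $\Delta A\ge-(\Delta v)^2/2$, which implies (2). Oblique contacts have opening at least $-O(L^2\mu^2)$ by (3), while $\|a\|^2\ge1+L^3\mu^2$. So (2) holds for them too. All other pairs of sites are at least $\sqrt3$ apart, and their distances change by a factor $1+o(1)$.

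Now follow the path of Lemma IV.1(a). Each $\tilde u_p$ is an affine function of at most three values $\alpha_\xi$, with bounded coefficients, and $h$ varies by $O^*(\mu^2)$ in total. So the motion can be executed in time $O(m^2\mu)$. In the single layout, only robots within distance $O(r_0)$ of the origin move, and there are $O(m^8)$ of them. ∎

### D. Local Rigidity

From now on $\Phi$ is unsatisfiable. Consider any plan in which every robot stays within $m^{11}\mu$ of its start. At all times $|v|\le P\mu$, and $\|\Delta u\|\le P\mu$ on every contact. By (2),
$$
\text{every opening is at least }-O^*(\mu^2). \tag{4}
$$
Along a spine, $\Delta A\ge\sqrt{1-(\Delta v)^2}-1$. Summing over any piece of it gives
$$
A(\text{left end})-A(\text{right end})\le(1+O^*(\mu^2))\cdot\text{gain}. \tag{5}
$$

A *cell* is a piece of a spine of length $L$, centered at a site of $L\mathbb Z^2$. Its *window* is the disc of radius $L$ about that center. In the single layout, only the cell at the origin has a machine. A cell is *good* at a given time if its window lies inside the square and every contact along a rod in the window has opening at most $\mu^{5/4}$ in absolute value.

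The *reading* of a ring is
$$
\bigl(A(\text{lower left vertex})-A(\text{hub})\bigr)/\mu .
$$
It changes at rate at most $2/\mu$. Use the middle copies of $z^*$ and $w^*$. The reading of $z^*$ is always $\Lambda'+O(m^{11})$. The reading of $w^*$ starts at $o(1)$ and ends at $\Lambda+o(1)$. A cell is *critical* while this last reading lies in $[\Lambda/4,3\Lambda/4]$.

**Lemma IV.4.** *In a good cell without a machine, all spine contacts have $|\Delta v|\le3P\mu/L$. A good cell with a machine has gain at most $\beta(M+o(1))$, and at most $\beta(M-m/30+o(1))$ if it is critical.*

*Proof.* Put the origin at the center of the cell. Write $\approx$ and $\lesssim$ for relations that hold up to $O^*(\mu^{5/4})$. Each relation below combines polynomially many contact inequalities with polynomially bounded coefficients. By (4), the component along any track is nondecreasing up to this error. Along a rod it is constant up to this error.

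Subtracting an infinitesimal rigid motion $u_0+\omega p^\perp$ changes no opening. Choose it so that $u=0$ at $(0,-2s)$ and $A=0$ at $(0,-3s)$. Steps 1–4 refer to the resulting field.

*Step 1: frame rods.* Let $b_j$, $c_j$ and $a_i$ be the components along $F_j$, $G_j$ and row $-is$. Whenever $F_j$ and $G_{j-i}$ are present, their crossing gives
$$
b_j-c_{j-i}\approx a_i\qquad(i=2,3,4).
$$
We have $a_2\approx a_3\approx b_0\approx0$. Hence $c_{-2}\approx c_{-3}\approx0$, then $b_1\approx0$, and then $a_4\approx0$.

On the base rows, consecutive rods $F_j,F_{j+1}$ both meet $G_{j-2}$ and $G_{j-3}$, at most one of which is missing. Across a missing $F_J$, the rods $F_{J-1}$ and $F_{J+1}$ both meet $G_{J-3}$, which is present. Every $G$-rod meets some $F$-rod on a base row. Therefore $b_j\approx c_j\approx0$ for all present rods with $|j|\le L/(2s)+10$.

*Step 2: slab rows.* The sites $(s,-s)$ and $(0,s)$ each lie on two frame rods, so $u\approx0$ there. Let $A_y$ be the component along slab row $y$. Put $A_{\pm s}=0$ and $d_y=A_{y+1}-A_y$.

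Any ordering of $s$ $f$-steps and $s$ $g$-steps leads from $(s,-s)$ to $(0,s)$ through occupied sites. An $f$-step has $\Delta B\gtrsim0$. A $g$-step from row $y$ has $\Delta B=\Delta C+\Delta A\gtrsim d_y$. So any $s$ of the $2s$ numbers $d_y$ have sum $\lesssim0$.

The total of all $2s$ numbers is $0$, so taking complements shows that each such sum is $\approx0$. Exchanging one index shows that all $d_y$ are approximately equal, and hence $\approx0$.

Thus $A\approx0$ and $B\approx C\approx Hv$ in the slab. It follows that, up to our error, $v$ vanishes on frame rods in the slab and is nondecreasing along $f$- and $g$-steps there.

*Step 3: the spine.* Each site $(js,0)$ lies on $F_j$ or $G_j$, so it has $v\approx0$. Consider $(js+t,0)$ with $0<t<s$. Downward steps within the slab reach both of the lines $F_{j+1}$ and $G_j$. At least one of them is a rod, so $v\gtrsim0$.

Upward steps reach $(js,s-1)$. If $F_j$ is present, this gives $v\approx0$. Otherwise the path continues along the piston, and
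$$
0\lesssim Hv\lesssim B(\text{tap of the piston}). \tag{6}
$$

*Step 4: the machine.* Every rod added by the machine crosses the spine away from the pistons, where $u\approx0$. So its component is $\approx0$. Both ends of the axis lie on two frame rods, so $A\approx0$ along the axis.

Go counterclockwise around the ring of $\xi$. The forward component is nondecreasing along each side. It is preserved at each vertex, because the radial component there is $\approx0$. Since the ring closes up, this component is approximately a constant, which we call $\alpha_\xi$.

At the sum node of $\xi+\zeta\le\chi$, the lower track gives $B\gtrsim\alpha_\xi$ and the upper track gives $C\lesssim-\alpha_\zeta$. Hence
$$
\alpha_\chi\approx B-C\gtrsim\alpha_\xi+\alpha_\zeta .
$$
For the opposite constraint, $C\gtrsim-\alpha_\xi$ and $B\lesssim\alpha_\zeta$ give the opposite inequality. A pin gives $\alpha_\xi\approx0$. The values $\alpha_\xi/\mu$ therefore satisfy (1) up to $O^*(\mu^{1/4})$.

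*Step 5: restoring the rigid motion.* Comparing $v$ at the two ends of the cell gives $|\omega|L\le2P\mu+O^*(\mu^{5/4})$. Together with Step 3, this proves the claim for cells without a machine.

The rotation changes a reading by $O(Pr_0/L)=o(1)$. So the values from Step 4 have $z=1+O(m^{-3})$, and they have $w\in[1/5,4/5]$ if the cell is critical.

The rotation changes the gain by $L\omega^2/2+O^*(\mu^{9/4})=o(\mu^2)$, since the cross term telescopes. By (6), each of the $s$ spine contacts under a piston has $|\Delta v|\lesssim\alpha_\xi/H$ in the subtracted field. The gain is therefore at most $\beta Q+o(\mu^2)$. Lemma IV.1(b) finishes the proof. ∎

### E. The Two Lower Bounds

**Lemma IV.5.** *If $\Phi$ is unsatisfiable, every plan for the periodic instance has makespan at least $m^3\mu/130$.*

*Proof.* We may assume that the makespan $T$ is at most $m^{11}\mu$, so Section IV-D applies. Fix a time. There are $\Theta(K^2)$ cells, $O^*(K)$ rods and $O^*(K^2)$ contacts along rods.

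By (3), all displacements are $O^*(K\mu^2)=O^*(1)$. The openings along one rod telescope, so their sum is $O^*(1)$. By (4), the absolute values of all rod openings then sum to
$$
O^*(K+K^2\mu^2)=O^*(K^2\mu^2).
$$
Each contact lies in $O(1)$ windows, and only $O(K)$ windows leave the square. So all but a fraction $O^*(\mu^{3/4})$ of the cells are good. Any cell has gain $O^*(\mu^2)$, so the other cells contribute $o(\beta)$ to the average gain.

Apply (5) to each whole spine. By (3), the left side is at least $2K\gamma-O^*(\mu)$. The average gain per cell is therefore at least $\beta(M-1-o(1))$. If a fraction $\varphi$ of the cells are both good and critical, Lemma IV.4 gives
$$
M-1-o(1)\le M+o(1)-\varphi m/30 .
$$
Hence at most a fraction $32/m$ of the cells are critical at any time.

Every cell whose machine lies inside the square is critical for time at least $\Lambda\mu/4$, because its reading must cross an interval of length $\Lambda/2$. Integrating over time gives $32T/m\ge(1-o(1))\Lambda\mu/4$. Since $\Lambda\ge m^2$, the lemma follows. ∎

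**Lemma IV.6.** *If $\Phi$ is unsatisfiable, every plan for the single instance has total distance greater than $m^{11}\mu$.*

*Proof.* Suppose otherwise. We first show that every cell within distance $3KL/4$ of the origin is always good.

Take a rod through the window of such a cell. Among the first $\mu^{-1/2}$ robots on the rod beyond each end of the window, one has moved at most $m^{11}\mu^{3/2}$. The initial components along rods are $O^*(\mu^2)$. So the openings between these two robots sum to $O^*(\mu^{3/2})$. There are $O(\mu^{-1/2})$ of them, and by (4) each is $O^*(\mu^{3/2})$ in absolute value. The cell is good.

Consider a time at which the central cell is critical. Its gain is at most $\beta(M-m/30+o(1))$. Elsewhere on the spine $v$ was initially $0$, so $\sum|\Delta v|\le2m^{11}\mu$ there. By Lemma IV.4, the other good cells together have gain at most
$$
(3P\mu/L)\,m^{11}\mu=o(\mu^2).
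$$

On each side of the origin, some spine robot at distance between $KL/4$ and $KL/2$ has moved at most $m^{11}\mu/K=o(\mu^2)$. Between these two robots, the left side of (5) is $\gamma-o(\mu^2)$. We obtain $M-1\le M-m/30+o(1)$, which is false for large $m$. ∎

### F. Three Dimensions and Completion of the Proof

For $k=3$ we must also stop the spines from buckling out of their planes. Use Cartesian coordinates $(p_1,p_2,p_3)$.

For the single instance, keep the planar instance in $p_3=0$. Add a copy of the frame, without a machine, in $p_2=0$. The two planes share their spine.

For the periodic instance, put a copy of the planar instance in each plane $p_3\in LH\mathbb Z$. Put a periodic frame without machines in each plane $p_2\in LH\mathbb Z$. Keep the part in $[-KL,KL]^3$. The planes meet exactly in their spines, whose sites agree because $L$ is even.

In the added planes, robots off the spines receive the fixed displacements of Section IV-C, with no machine. Spine robots keep their displacements from the original planes. Estimate (3) still protects the oblique contacts, and motion normal to a plane only increases distances within that plane. Two sites that share no plane are at least $\sqrt2H>1.2$ apart. So Lemma IV.3 holds.

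Estimate (4), the bounds on the number of good cells, and Lemma IV.4 hold separately in each plane. The right side of (5) now contains the gains in both planes through the spine. By the first claim of Lemma IV.4, the added gain averages $o(\mu^2)$ per cell in Lemma IV.5, and totals $o(\mu^2)$ in Lemma IV.6. Both lemmas therefore hold for $k=3$.

*Proof of Theorem III.1.* Lemmas IV.3, IV.5 and IV.6 give a gap of $\Omega(m)$ between satisfiable and unsatisfiable formulas, for each objective. Since $n=m^{O(1)}$, the gap exceeds $n^c$ for some absolute $c>0$.

In an unlabeled plan of cost at most $m^{11}\mu$, no robot can reach a goal other than its own. So the same gap holds without labels.

To meet the requirements of [1], first add stationary robots on a grid of spacing $2$ that fills a nearby box of the same size as the instance. They cannot lower the optimum, and they do not obstruct our plans. The bounding box now has volume $\Theta(n)$.

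Then scale all centers by $1+\mu^{20}$. Our scaled plans keep all distances strictly above $1$. Conversely, any plan for the scaled instance gives one for the original instance at additional cost $o(\mu)$, by scaling up first and down last. ∎

*Proof of Corollary III.1.* Let the single instance have $n_0$ robots. Take $\nu$ distant copies, where $\nu\ge(n_0/\mu)^{1/\varepsilon}$ is polynomial in $m$. Then $n^{1-\varepsilon}\le\nu\mu$. The optimum is $O(m^{10}\nu\mu)$ if $\Phi$ is satisfiable, and at least $m^{11}\nu\mu$ otherwise. Choose $c_\varepsilon$ so that $n^{c_\varepsilon}\le\sqrt m$. ∎

## V. The Packing Algorithm in Detail

This section proves Theorem III.2. Constants may depend on $\ell$ and $\delta$.

### A. Working Beside a Gap

Cover the square by $a\times a$ *tiles* aligned with the $\ell$-grid, where $a$ is a large constant multiple of $\ell$. Put $b=\lceil a\sqrt{2/\sqrt3-\delta}\,\rceil$. Each tile contains at most $b^2$ centers. For large $a$, the part $[1,a-2]\times[1,a-1]$ of a tile contains $b^2+4b$ points at mutual distance at least $1$. Fix such points and call them *slots*.

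A *column* is a vertical strip of tiles. Initially each column is *raw* and has width $a$. It is *packed* once its robots have been moved to slots, and we then give it width $a-1$.

An *arrangement* translates the columns horizontally, keeping their strips disjoint and in order. Every arrangement is collision-free: horizontal distances between consecutive raw columns are at least their original values, and packed columns have a margin of $1$ on each side. Linear interpolation between two arrangements passes only through arrangements.

**Lemma V.1.** *There is an even constant $\lambda$ such that an adjacent empty vertical gap of width $\lambda$ allows each of the following in $O(1)$ time.*

*(a) A raw column can be packed, with every robot staying in its tile.*

*(b) If one or two consecutive packed columns are cut into blocks of at most $2\times2$ tiles, the robots of each block can be moved to any distinct slots of that block.*

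*Proof.* (a) Move the column away from its neighbors. Cut it into vertical slices of width $1/10$, and translate the slices until they are $10$ apart.

Order the robots in each slice by height. Consecutive heights differ by more than $0.99$. Move every second robot perpendicularly away from the line through its two neighbors, until its horizontal displacement is $3$. If such a robot has only one neighbor, move it horizontally away from that neighbor.

A moving robot does not approach its neighbors. Its height changes by less than $0.16$, so it stays at vertical distance more than $1$ from all other robots of the slice. Each slice has now split into three horizontally separated groups. Within a group, heights differ by more than $1$, so the robots can move horizontally independently of each other.

Spread the groups and their robots so that any two robots from the same or adjacent tiles have abscissas at least $2$ apart. This takes constant width, since abscissas can be reused in every second tile.

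In each tile, assign robots to slots in left-to-right order, and move them vertically to the heights of their slots. Then interpolate horizontally to the slots. Within a tile, each horizontal difference keeps its sign and is large enough at both ends of the motion, hence throughout. Robots of different tiles are at vertical distance at least $2$.

(b) Spread the robots of each block horizontally, preserving their order, and move them to a common height. Reorder them one at a time along a second height. Then reverse these steps toward the desired slots. A block contains $O(1)$ robots, and all blocks work in parallel. ∎

### B. Packing All Columns

**Lemma V.2.** *All columns can be packed in $O(\log W)$ time, each ending within $O(1)$ of its original position.*

*Proof.* Group the columns into *batches* of $\lambda$. Add empty columns so that the batches are numbered $1,\dots,2^J-1$, with $J=O(\log W)$. A gap of width $\lambda$ can be passed through a batch to pack all its columns in $O(1)$ time. This makes the batch narrower by $\lambda$.

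For $j=J-1,\dots,0$, pack in parallel the batches whose numbers are odd multiples of $2^j$. Begin this round with the arrangement that keeps the left end fixed, has a gap of width $\lambda$ before each of these batches, and has no other gaps.

The batches already packed are the even multiples of $2^j$. So gaps and packed batches alternate from left to right, and their effects on position cancel in pairs. Every column is therefore within $O(\lambda)$ of its original position. Each round, including the change of arrangement, takes $O(1)$ time. ∎

### C. Routing

We use the following result [2, Theorem 4 of the arXiv version]. Suppose labeled robots occupy any subset of a rectangular grid with at least three rows and three columns, and each is within grid distance $d$ of its own goal. Then a schedule of $O(d)$ steps can be computed in polynomial time. In one step each robot stays or moves to an adjacent vertex, and no two robots share a vertex.

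Apply Lemma V.2 to both $X^I$ and $X^G$, ending in the same arrangement. In every tile, regard $b^2$ of the slots as a $b\times b$ piece of one large grid, and the other $4b$ as spare.

Once all columns are packed, there is room for a gap every $\lambda$ columns. By Lemma V.1(b), we can therefore rearrange all blocks of a $2\times2$ partition of the tiles in $O(1)$ time. Use this to put all robots on grid slots. The resulting grid instance has $d=O(D+1)$.

To simulate one grid step, first move each robot that changes tile to a spare slot of its new tile. At most $4b$ robots enter a tile, and the four shifted $2\times2$ partitions cover all adjacent pairs of tiles. Then rearrange each tile. This takes $O(1)$ time per step.

Finally, reverse the packing of $X^G$. The makespan is $O(D+\log W)$, and the computation is polynomial in $n$ and $W$. This proves the first part of Theorem III.2.

### D. The Logarithm Is Necessary

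Take a $\kappa\times\kappa$ array of rhombi of side $6$ in the hexagonal lattice of spacing $1$. Put a robot at every lattice point of the array except the center of each rhombus. The density is $35/36$ of close packing, so the configuration is $(\ell,\delta)$-loose for suitable fixed $\ell,\delta$. The goal exchanges two adjacent interior robots in every rhombus. Thus $D=1$ and $n=\Theta(\kappa^2)$.

Consider a plan of makespan $T$. The *area* of a rhombus is the signed area of the polygon through its $24$ boundary robots. These areas sum to the signed area of the outer boundary polygon. That polygon has $O(\kappa)$ vertices, each displaced by at most $T$. So the sum exceeds its initial value by at most $O(\kappa(1+T)^2)$.

The *strain* $\theta\ge0$ of a rhombus is the largest elongation of a lattice edge between two of its robots. For a small constant $\varepsilon>0$, say that the rhombus *breaks* when $\theta$ first reaches $2\varepsilon$. Every rhombus must break, because its strain at the goal is at least $1$.

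A rhombus consists of one hexagon and a set of triangles connected through their edges. Before it breaks, the triangles keep their orientations, so it is within $O(\theta)$ of a rigid copy of its initial shape. To first order, the area of a regular polygon changes by a positive multiple of the change in its perimeter. No edge can shrink. So for small $\varepsilon$, an unbroken rhombus has gained area $\Omega(\theta)-O(\theta^2)=\Omega(\theta)$.

A rhombus that broke a time $t$ ago has diameter $O(1+t)$. It has therefore lost area at most $O((1+t)^2)$.

Divide time into intervals of length $\varepsilon/2$, and let $N_i$ be the number of rhombi that break in interval $i$. Strain changes at rate at most $2$, so these rhombi have strain at least $\varepsilon$ when the interval begins. Comparing areas at that moment gives
$$
N_i\le C\Bigl(\kappa(1+T)^2+\sum_{j<i}(i-j)^2N_j\Bigr)
$$
for a constant $C$. By induction, $N_i\le\kappa(1+T)^2C_1^{\,i}$ for a sufficiently large constant $C_1$. Since all $\kappa^2$ rhombi break, $\kappa\le(1+T)^2C_1^{O(1+T)}$. Hence $T=\Omega(\log n)$, which completes the proof of Theorem III.2. ∎

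## VI. Conclusion

The constant-factor guarantees of SEAR cannot be extended to all inputs unless P = NP. Congruent robots in empty space already make both objectives hard to approximate within a polynomial factor. For planar instances of polynomial extent whose local density stays below close packing, a worst-case constant factor for makespan is possible up to an additive $O(\log n)$.

The hard instances contain nearly close-packed slabs of growing thickness, so the two theorems concern different classes of inputs. It remains open whether makespan $O(\mathrm{OPT})+\operatorname{polylog}n$ can be achieved in polynomial time for all instances, and what the best exponents in Theorem III.1 are.
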